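\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lall}{L_{\rm all}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Outlier Detection using Generative Models beyond Unique Recovery: Optimal List Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many outliers can be tolerated when a signal produced by a generator with $k$ inputs is observed through $m$ Gaussian measurements. Yi, Le, Wang, Wu and Xu gave a guarantee of $(m-k-1)/2$ outliers for $\ell_0$ minimization. We extend it to every $l\le m-k-1$: with probability $1$, however $l$ outliers are chosen, at most $\lfloor (m-k)/(m-k-l)\rfloor$ signals of the model explain all but $l$ measurements. The earlier guarantee is the case where this number is $1$. Our result allows arbitrary weights, widths and depth, and all the usual activation functions. For $k\ge2$ the bound is exact at every regular point of every such generator, except that it may be too large by one when the ratio is an integer. Comparable bounds were known for linear codes. We also show that the underlying inequality fails for general Lipschitz generators.
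\end{abstract}

\section{Introduction}\label{sec:intro}

A sensing system with faulty or compromised sensors returns some measurements that have no relation to the signal. With a signal $x_0\in\R^n$ and a measurement matrix $M\in\R^{m\times n}$, the observation is
\begin{equation}\label{eq:model}
y=Mx_0+e,
\end{equation}
where the outlier vector $e$ has at most $l$ nonzero entries of arbitrary size. The outlier detection problem asks for $x_0$ and $e$. Once half of the measurements are corrupted, an adversary can imitate a second signal, and the most one can ask for is a short list containing $x_0$.

The problem has mostly been studied for linear signal models. In \cite{CT}, Cand\`es and Tao corrected a constant fraction of outliers by $\ell_1$ minimization. In \cite{KKK}, Karmalkar et al.\ computed short lists for linear regression with a majority of outliers, from polynomially many samples. For codes of length $m$ and dimension $k$, the generalized Singleton bound \cite{ST,Roth} limits a list of size $L$ to essentially $\frac{L}{L+1}(m-k)$ errors. Later, in \cite{BGM}, Brakensiek, Gopi and Makam proved that generic linear codes, and even generic Reed--Solomon codes, attain this radius. A related count for incidences of points and hyperplanes is due to Whiteley \cite{Wh}.

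Deep learning supplies nonlinear signal models, in which $x_0=G(z_0)$ for a neural network $G:\R^k\to\R^n$ \cite{Bora}. In \cite{Yi}, Yi et al.\ applied the recovery conditions of \cite{Xu} to linear and leaky ReLU networks with Gaussian weights. Their main theorems assert that $\ell_0$ minimization succeeds when
\begin{equation}\label{eq:old}
l\le (m-k-1)/2
\end{equation}
(see the remarks in Section \ref{sec:problem}). The later version \cite{Yi2} adds guarantees for $\ell_1$ minimization. In \cite{Jalal}, Jalal et al.\ handled a small constant fraction of outliers with $O(kd\log n)$ measurements, where $d$ is the depth. All of these results concern unique recovery.

For general $k$-dimensional sets, dimension counting \cite{SYC,Alberti,Stotz} shows that two signals share at most $2k$ generic measurements, and at most $k$ if one of them is fixed in advance. This pairwise information yields short lists through the Johnson bound when $l<m-\sqrt{2km}$, and it says nothing when $l\ge m-2k$. The count does not extend directly to many signals, because affinely dependent signals impose dependent conditions on $M$. In the absence of outliers, Mather \cite{Mather} overcame this obstacle. He showed that a fiber of a generic projection of a $k$-dimensional manifold to $m>k$ dimensions has at most $m/(m-k)$ points; see also \cite{BE}.

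In this paper, we adapt Mather's idea to signals that match the observation on different subsets of the measurements. We prove that, with probability $1$, every $e$ satisfies
\begin{equation}\label{eq:intro}
\sum_{x\in G(\R^k)\setminus\{x_0\}}\big(m-k-\|Mx-y\|_0\big)_+\ \le\ \|e\|_0 .
\end{equation}
Thus the matches in excess of $k$, added up over all wrong signals, never outnumber the outliers. The guarantee \eqref{eq:old} only needs this bound for each single term. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:intro} for networks with arbitrary weights and architecture (Theorem \ref{thm:main}). Consequently, for every $L\ge1$, the signal $x_0$ is among the $L$ best candidates of $\ell_0$ minimization whenever
\begin{equation}\label{eq:new}
l\le\frac{L(m-k)-1}{L+1}.
\end{equation}
For $L=1$ this is \eqref{eq:old}. For $k=20$ and $m=100$, where \eqref{eq:old} allows $39$ outliers, two candidates suffice for $53$ outliers and eight suffice for $71$. We also give a version that holds for all signals at once.
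\item We show that, for $k\ge2$, \eqref{eq:new} is optimal up to one outlier at every regular point of every such generator (Theorem \ref{thm:local}). For Gaussian leaky ReLU networks, we show that our list bounds are attained exactly when $m-l\ge3k$ (Theorem \ref{thm:leaky}).
\item We show that \eqref{eq:intro} fails for Lipschitz generators, and that it fails for the Vandermonde matrices behind Reed--Solomon codes (Theorem \ref{thm:fail}).
\end{itemize}
To our knowledge, the sharp bounds for nonlinear generators with $L\ge2$ and $l\ge1$ are new. We claim no novelty for the linear case, or for the upper bound with $L=1$, which dimension counting already gives. Like \eqref{eq:old}, our guarantees concern $\ell_0$ minimization and do not come with an efficient algorithm.

Section \ref{sec:problem} formulates the problem. Section \ref{sec:analysis} proves the recovery guarantees, and Section \ref{sec:tight} proves their tightness. Section \ref{sec:conc} lists open questions.

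{\bf Notations:} We write $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$. The number of nonzero entries of $x$ is $\|x\|_0$. The $i$-th row of $M$ is $M_i$. For an index set $S$, we let $x_S$ and $M_S$ consist of the entries and rows indexed by $S$. For $A\subseteq[m]$, we identify $\R^A$ with the vectors of $\R^m$ supported on $A$.

\section{Problem Statement}\label{sec:problem}

Let $k<\min(m,n)$. A $d$-layer generator has the form
\begin{equation}\label{eq:net}
G(z)=a\big(W^{(d)}\cdots a(W^{(1)}z+b^{(1)})\cdots+b^{(d)}\big),
\end{equation}
where $W^{(i)}\in\R^{n_i\times n_{i-1}}$, $n_0=k$, $n_d=n$, and $a$ acts element-wise. The leaky ReLU is $a(t)=\max(t,ht)$ with $h\in(0,1)$.

Our analysis covers a larger class. We call $G:\R^k\to\R^n$ \emph{tame} if its restriction to each cube $[-R,R]^k$ is definable in an o-minimal expansion of the real field \cite{vdD}. Analytic functions restricted to compact cubes generate such a structure \cite{DvdD}. Hence \eqref{eq:net} is tame for all weights and biases when $a$ is the identity, ReLU, leaky ReLU, ELU, sigmoid, $\tanh$, softplus, GELU or sine. Skip connections, max pooling and softmax layers preserve tameness. For ReLU and leaky ReLU networks, one may read ``semialgebraic'' for ``definable'' throughout.

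Put $X=G(\R^k)$ and fix $x_0=G(z_0)$. The matrix $M$ is then drawn from any distribution having a density, for example with i.i.d.\ Gaussian entries. The outlier vector in \eqref{eq:model} is chosen last, with knowledge of $G$, $x_0$ and $M$. We study
\begin{equation}\label{eq:l0}
\min_{x\in X}\|Mx-y\|_0
\end{equation}
through its sublevel sets, or \emph{lists},
\[
\cL_l(y)=\{x\in X:\|Mx-y\|_0\le l\}.
\]
If $\|e\|_0\le l$, then $x_0\in\cL_l(y)$. Each candidate $x$ comes with its own outlier vector $y-Mx$. The worst-case list sizes, for the fixed signal and for all signals, are
\[
L_0(l)=\sup_{\|e\|_0\le l}|\cL_l(Mx_0+e)|,\qquad \Lall(l)=\sup_{y\in\R^m}|\cL_l(y)|.
\]
We have $L_0(l)=1$ exactly when $\|Mx-Mx_0\|_0\ge2l+1$ for all $x\in X\setminus\{x_0\}$. This is the necessary and sufficient condition of \cite{Xu,Yi} for \eqref{eq:l0} to correct any $l$ outliers. For $0\le l\le m-k-1$ we write
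\[
s=m-k-l\ \ge1 .
\]

{\bf Remarks:} In \cite{Yi}, the bound \eqref{eq:old} is printed with $n$ in place of $m$. The rank argument there is applied to a matrix with $m$ rows, and Theorem \ref{thm:local} shows that $m$ is the correct quantity. The leaky ReLU proof in \cite{Yi} also treats the activation slopes as fixed, although they depend on the weights and the inputs. We do not rely on that proof.

\section{Performance Analysis}\label{sec:analysis}

We first recall the properties of definable sets that we need. We then show that if a pattern of agreements between signals and observation survives all small changes of $M$, its linearized equations are independent. Counting unknowns gives the guarantees, first for linear and then for nonlinear networks.

\subsection{Properties of Definable Sets}

\begin{lemma}[{\cite[Chapters 1, 4, 6 and 7]{vdD}}]\label{lem:omin}
The following hold in every o-minimal expansion of the real field.
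\begin{enumerate}
\item[(a)] A set described by a first-order formula in definable sets, polynomial inequalities and real constants is definable.
\item[(b)] If $Z\subseteq\R^p\times\R^q$ is definable, then on its projection to $\R^p$ there is a definable map whose graph lies in $Z$.
\item[(c)] A definable subset of $\R^p$ that is not Lebesgue null has nonempty interior. Any definable map on it is $C^1$ on some nonempty open subset of $\R^p$.
\item[(d)] Dimension does not increase under definable maps or on passing to definable subsets. A definable subset of $\R^p$ has dimension $p$ exactly when it has nonempty interior.
\end{enumerate}
\end{lemma}

It follows that a $C^1$ map with values in a definable set $Y$ of dimension at most $k$ has derivative of rank at most $k$. Otherwise its composition with some linear map to $\R^{k+1}$ would be a submersion at a point. That linear image of $Y$ would have nonempty interior, contrary to (d).

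\subsection{Full Rankness of the Linearized Agreement Equations}

The next lemma is the core of the analysis. The device of passing from linear forms to all polynomials is borrowed from Mather's work on generic projections \cite{Mather}.

\begin{lemma}\label{lem:rank}
Let $u_1,\dots,u_N\in\R^n$ be distinct and nonzero, and let $T_1,\dots,T_N\subseteq\R^n$ be subspaces. For $M\in\R^{m\times n}$, $E\subseteq[m]\times[N]$ and $A\subseteq[m]$, define
\[
\Lambda:T_1\times\dots\times T_N\times\R^A\to\R^E,\qquad \Lambda(v,f)_{ij}=f_i-\langle M_i,v_j\rangle .
\]
Suppose that for every $H\in\R^{m\times n}$ the array $(\langle H_i,u_j\rangle)_{(i,j)\in E}$ lies in the image of $\Lambda$. Then $\Lambda$ is surjective.
\end{lemma}

\begin{proof}
Let $V$ be the image of $\Lambda$. A polynomial $p$ on $\R^n$ acts on $\R^E$ by multiplying entry $(i,j)$ by $p(u_j)$. For a linear form $p(u)=\langle w,u\rangle$ we have
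\[
p(u_j)\,\Lambda(v,f)_{ij}=\langle f_iw,u_j\rangle-\langle M_i,p(u_j)v_j\rangle .
\]
The first term on the right is an array in $V$, by the hypothesis with $H_i=f_iw$. The second is in $V$ because $p(u_j)v_j\in T_j$. So $V$ is invariant under linear forms, and therefore under all polynomials.

Fix $(i,j)\in E$. Take $H_i=u_j$ and all other rows of $H$ zero. This gives an array in $V$ that is supported on row $i$ and has entry $\|u_j\|_2^2\ne0$ at $(i,j)$. Apply the polynomial $p(u)=\prod_{j'\ne j}\|u-u_{j'}\|_2^2$. The result lies in $V$, and $(i,j)$ is its only nonzero entry. Hence $V=\R^E$.
\end{proof}

Fix a set $Y\subseteq\R^n\setminus\{0\}$ and a vector $e^\circ\in\R^m$. A \emph{pattern} is a triple $(N,E,A)$ with $N\ge1$, $E\subseteq[m]\times[N]$ and $A\subseteq[m]$. We say that $M$ \emph{realizes} the pattern if there are distinct $u_1,\dots,u_N\in Y$ and $e\in e^\circ+\R^A$ with
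\begin{equation}\label{eq:agree}
\langle M_i,u_j\rangle=e_i\qquad\text{for all }(i,j)\in E .
\end{equation}

\begin{lemma}\label{lem:pattern}
Let $Y$ be definable of dimension at most $k$. For Lebesgue almost every $M$, every pattern realized by $M$ satisfies
\[
|E|\le Nk+|A| .
\]
If $Y=T\setminus\{0\}$ for a subspace $T$ and $e^\circ=0$, the inequality is strict.
\end{lemma}

\begin{proof}
There are countably many patterns. So it suffices to prove the inequality for a pattern whose set of realizing matrices is not null. This set is definable by Lemma \ref{lem:omin}(a). By (b) and (c), on a nonempty open set of matrices we can choose the witnesses $u_1,\dots,u_N,e$ as $C^1$ functions of $M$.

Fix $M$ in this open set, and let $T_j$ be the image of the derivative of $u_j$ at $M$. Since $u_j$ takes values in $Y$, we have $\dim T_j\le k$. Differentiating \eqref{eq:agree} in an arbitrary direction $H$ gives
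\[
\langle H_i,u_j\rangle=\dot e_i-\langle M_i,\dot u_j\rangle,\qquad (i,j)\in E,
\]
with $\dot u_j\in T_j$ and $\dot e\in\R^A$. This is the hypothesis of Lemma \ref{lem:rank}. Hence $\Lambda$ is surjective, and
\[
|E|\le\sum_j\dim T_j+|A|\le Nk+|A|.
\]

In the case of a subspace, apply Lemma \ref{lem:rank} with every $T_j$ enlarged to $T$. By \eqref{eq:agree}, the nonzero vector $(u_1,\dots,u_N,e)$ lies in the kernel of $\Lambda$. The bound therefore improves by one.
\end{proof}

\subsection{Generative Models via Linear Neural Networks}

The linear case is the real form of the theorem of \cite{BGM} for generic linear codes. We include it for comparison, since it follows at once.

\begin{theorem}\label{thm:linear}
Let $G$ be affine and $1\le l\le m-k-1$. With probability $1$, $\Lall(l)\le\lceil l/s\rceil$.
\end{theorem}

\begin{proof}
The set $X$ is a translate of a subspace $T$ of dimension at most $k$. Take $M$ as in Lemma \ref{lem:pattern} for $Y=T\setminus\{0\}$ and $e^\circ=0$. Suppose $\cL_l(y)$ contains distinct points $x,x_1,\dots,x_N$ with $N\ge1$. Then $u_j=x_j-x$ and $e=y-Mx$ realize a pattern with $|E|\ge N(k+s)$ and $|A|\le l$. So $Ns<l$, that is, $N+1\le\lceil l/s\rceil$.
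\end{proof}

\subsection{Generative Models via Nonlinear Neural Networks}

We now state the main result. It allows a vector $e^\circ$ of faults that is fixed before $M$ is drawn. The choice $e^\circ=0$ gives \eqref{eq:intro}.

\begin{theorem}\label{thm:main}
Let $G:\R^k\to\R^n$ be tame, and fix $x_0\in X$ and $e^\circ\in\R^m$. With probability $1$ over $M$, the following hold.
\begin{enumerate}
\item[(a)] For every $e\in\R^m$, with $y=Mx_0+e$,
\[
\sum_{x\in X\setminus\{x_0\}}\big(m-k-\|Mx-y\|_0\big)_+\le\|e-e^\circ\|_0 .
\]
\item[(b)] For every $y\in\R^m$,
\[
\sum_{x\in X}\big(m-k-\|Mx-y\|_0\big)_+\le m .
\]
\item[(c)] For every $0\le l\le m-k-1$,
\[
L_0(l)\le\Big\lfloor\frac{m-k}{m-k-l}\Big\rfloor,\qquad
\Lall(l)\le\Big\lfloor\frac{m}{m-k-l}\Big\rfloor .
\]
\end{enumerate}
In particular, \eqref{eq:new} implies $L_0(l)\le L$.
\end{theorem}

\begin{proof}
(a) For each positive integer $R$, the set
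\[
Y_R=\big(G([-R,R]^k)-x_0\big)\setminus\{0\}
\]
is definable of dimension at most $k$. With probability $1$, the conclusion of Lemma \ref{lem:pattern} holds for all of these sets. Let $x_1,\dots,x_N\in X\setminus\{x_0\}$ be distinct. The vectors $u_j=x_j-x_0$ lie in a common $Y_R$. Together with $e$ they realize the pattern
\[
E=\{(i,j):(Mx_j)_i=y_i\},\qquad A=\supp(e-e^\circ).
\]
Therefore
\[
\sum_{j=1}^N\big(m-k-\|Mx_j-y\|_0\big)=|E|-Nk\le\|e-e^\circ\|_0 .
\]
Applying this to every finite set of signals with positive terms proves (a).

(b) The proof of (a) did not use $x_0\in X$. Since $k<n$, Lemma \ref{lem:omin}(c,d) shows that $X$ is null, so we can fix a point $x_*\notin X$. Apply (a) with $x_*$ in place of $x_0$ and $e=y-Mx_*$. The right side is at most $m$.

(c) Every member of $\cL_l(y)$ has a term of at least $s$. So (a) with $e^\circ=0$ gives $L_0(l)\le1+\lfloor l/s\rfloor=\lfloor(m-k)/s\rfloor$, and (b) gives $\Lall(l)\le\lfloor m/s\rfloor$. Finally, \eqref{eq:new} is equivalent to $m-k<(L+1)s$.
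\end{proof}

{\bf Remarks:} (1) For $l=0$, the bound on $\Lall$ is Mather's bound. (2) Only the outliers that depend on $M$ appear on the right side of (a). If $\|e\|_0\le l$ and $\|e-e^\circ\|_0\le t$, then $|\cL_l(y)|\le1+\lfloor t/s\rfloor$. In particular, $x_0$ is the unique solution of \eqref{eq:l0} whenever $l+t\le m-k-1$.

The theorems of \cite{Yi} are phrased in terms of $z_0$. For their networks, the signal determines the latent vector.

\begin{corollary}\label{cor:latent}
Let $G$ be a leaky ReLU network with i.i.d.\ standard Gaussian weights, fixed biases and widths $n_1,\dots,n_d\ge k+1$. For fixed $z_0$, with probability $1$, $G(z)=G(z_0)$ implies $z=z_0$.
\end{corollary}

\begin{proof}
The activation is injective, and so is $W^{(1)}$ almost surely. For $i\ge2$, condition on the network $G_{i-1}$ formed by the first $i-1$ layers. Apply Theorem \ref{thm:main}(a) to $G_{i-1}$ with $M=W^{(i)}$ and $e=e^\circ=0$. Since $n_i>k$, almost surely $W^{(i)}G_{i-1}(z)=W^{(i)}G_{i-1}(z_0)$ implies $G_{i-1}(z)=G_{i-1}(z_0)$. Now descend through the layers.
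\end{proof}

{\bf Remarks:} The condition $n_i\ge k$ in \cite{Yi} does not give probability $1$ here. For $k=1$, $n_1=2$ and $n_2=1$, the second layer can receive $a(z)+a(-z)=(1-h)|z|$, and this fold persists under small changes of the weights.

For piecewise affine generators, the list bound also survives small dense noise.

\begin{corollary}\label{cor:noise}
Let $G$ be piecewise affine with finitely many pieces, and let $L=\lfloor(m-k)/s\rfloor$. With probability $1$ there are $C,\epsilon_0>0$, depending on $G,x_0,M$ and $l$, with the following property. If $y=Mx_0+e+\eta$ with $\|e\|_0\le l$ and $\|\eta\|_\infty\le\epsilon<\epsilon_0$, then the set
\[
\{x\in X:\ |(Mx-y)_i|\le\epsilon\text{ for at least }m-l\text{ indices }i\}
\]
contains $x_0$ and is covered by $L$ closed balls of radius $C\epsilon$.
\end{corollary}

\begin{proof}
The set $X$ lies in a finite union of affine subspaces of dimension at most $k$, and the proof of Theorem \ref{thm:main} applies to this union. Choose $F_1,\dots,F_L$ among these subspaces, with repetitions allowed, and sets $S_0,\dots,S_L\subseteq[m]$ of size $m-l$. Consider the affine system
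\[
(Mx_j-y)_{S_j}=0,\qquad j=0,\dots,L,
\]
in the unknowns $y\in\R^m$ and $x_j\in F_j$, $j\ge1$. By the list bound, two of $x_0,\dots,x_L$ coincide in every solution.

If the system is inconsistent, its residual is bounded away from zero. If it is consistent, the distance to its solution set is at most a constant times the residual. There are finitely many such systems. Hence, for suitable $C$ and $\epsilon_0$, among $x_0$ and any $L$ points of the set in the statement, two are within distance $C\epsilon$. A maximal subset that contains $x_0$ and has pairwise distances above $C\epsilon$ thus has at most $L$ points. These are the centers of the balls.
\end{proof}

\section{Tightness of the Performance Guarantees}\label{sec:tight}

We first show that no generator does essentially better than Theorem \ref{thm:main}. We then close the remaining gap for Gaussian leaky ReLU networks when $m-l\ge3k$. Finally we examine the assumptions on $G$ and $M$.

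\subsection{Lower Bound for Arbitrary Generators}

Call $z_0$ \emph{regular} if $G$ is $C^1$ near $z_0$ and its Jacobian $DG(z_0)$ has rank $k$. The lower bound below is a local analogue of the generalized Singleton bound \cite{ST,Roth}.

\begin{theorem}\label{thm:local}
Let $G$ be tame, $k\ge2$, and $z_0$ regular. With probability $1$, for every $0\le l\le m-k-1$,
\[
\lceil l/s\rceil\le L_0(l)\le\lfloor l/s\rfloor+1 .
\]
In particular, $L_0(l)=\lfloor(m-k)/s\rfloor$ whenever $s$ does not divide $m-k$. For $l>m-k$ we have $L_0(l)=\infty$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:main}(c). Put $f(z)=M(G(z)-x_0)$. Almost surely every $k$ rows of $M\,DG(z_0)$ are independent. By the inverse function theorem, there are a neighborhood $U$ of $z_0$ and constants $\delta>0$, $K\ge1$ such that, for every $S\subseteq[m]$ of size $k$:
\begin{itemize}
\item $f_S$ is injective on $U$;
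\item for every $c\in\R^k$ with $\|c\|_\infty\le\delta$, some $w\in f(U)$ has $w_S=c$ and $\|w\|_\infty\le K\|c\|_\infty$.
\end{itemize}
By the first property, a nonzero $w\in f(U)$ has at most $k-1$ zero entries. By the second, infinitely many have exactly $k-1$. This proves the last claim, with $e=0$.

Now let $l\le m-k-1$ and $J=\lceil l/s\rceil-1$. We may assume $J\ge1$, and we have $Js+1\le l$. Let $I=[m-l]$. Call $w\in f(U)$ \emph{good} if it is nonzero and has $k-1$ zeros in $I$. A good vector has no other zeros. For $j=1,\dots,J$ we construct distinct good vectors $w_1,\dots,w_j$ and a vector $e$ supported outside $I$ such that
\[
\|e\|_0=js+1,\qquad \|e\|_\infty\le\delta K^{j-J},
\]
and each of $w_1,\dots,w_j$ equals $e$ in at least $s+1$ positions of $\supp e$.

{\bf The case $j=1$:} Prescribe $k-1$ zeros in $I$ and one further entry equal to $\delta K^{-J}$. This gives a good $w_1$ with $\|w_1\|_\infty\le\delta K^{1-J}$. Let $e$ copy $w_1$ in $s+1$ positions outside $I$ and vanish elsewhere.

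{\bf From $j<J$ to $j+1$:} Let $r_q$ be the number of positions of $\supp e$ where $w_q$ equals $e$. Then $w_q$ and $e$ agree in exactly $k-1+r_q$ positions in total. The vectors $w_q$ come from distinct signals other than $x_0$. So Theorem \ref{thm:main}(a) with $e^\circ=0$ gives
\[
\sum_{q=1}^j r_q\le\|e\|_0+j<2\|e\|_0 .
\]
Hence some $i\in\supp e$ is matched by at most one $w_q$. Choose $S'\subset I$ of size $k-1$, different from the zero set of that $w_q$ if there is one. This is possible because $1\le k-1<|I|$.

Let $w_{j+1}\in f(U)$ vanish on $S'$ and equal $e_i$ at $i$. It is good, it differs from $w_1,\dots,w_j$, and $\|w_{j+1}\|_\infty\le\delta K^{j+1-J}$. Copy it into $e$ in $s$ positions outside $I\cup\supp e$. These positions exist because $(j+1)s+1\le l$. This completes the step.

At the end $\|e\|_0\le l$, and each $w_q$ agrees with $e$ in at least $(k-1)+(s+1)=m-l$ positions. So $\cL_l(Mx_0+e)$ contains $x_0$ and $J$ other signals.
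\end{proof}

{\bf Remarks:} It follows that $L_0(l)>L$ as soon as $l>L(m-k)/(L+1)$. Thus \eqref{eq:new} is optimal unless $L+1$ divides $m-k$, and in that case it loses at most one outlier.

\subsection{Exact Bounds for Leaky ReLU Networks}

When $l\ge1$ and $s$ divides $l$, affine generators take the smaller of the two possible values, by Theorem \ref{thm:linear}. Nonlinear networks can take the larger one, because their range has pieces in general position.

\begin{lemma}\label{lem:pieces}
Let $k\ge2$, and let $G$ be a leaky ReLU network with i.i.d.\ standard Gaussian weights and biases and with $n_1,\dots,n_d\ge2k+1$. With probability $1$ there are points $z,z'$, near each of which $G$ is affine, such that
\[
\big[\,DG(z),\ DG(z'),\ G(z)-G(z')\,\big]
\]
has rank $2k+1$.
\end{lemma}

\begin{proof}
We use induction on the depth.

{\bf One layer:} Let the parameters be $W,b$. Almost surely every $k$ rows of $W$ are independent. As $v=(\cos\theta,\sin\theta,0,\dots,0)$ moves from $\theta=0$ to $\theta=\pi$, all entries of $Wv$ change sign, almost surely one at a time. So for some $v$, depending only on $W$, the vector $Wv$ has $\lfloor n_1/2\rfloor$ positive entries and all other entries negative. Let $W_+$ and $W_-$ consist of the corresponding rows. Both have rank $k$.

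Take $z=Rv$ and $z'=-Rv$ with $R$ large. After reordering rows, the slope matrices at these points are $\Gamma={\rm diag}(I,hI)$ and $\Gamma'={\rm diag}(hI,I)$. If $\Gamma Wc+\Gamma'Wc'=0$, then $W_+(c+hc')=0$ and $W_-(hc+c')=0$, so $c=c'=0$. Thus the first $2k$ columns are independent. Modulo their span, the last column is $(\Gamma-\Gamma')b$. Given $W$, this vector has a density in $\R^{n_1}$, so it almost surely lies outside that span.

{\bf Adding a layer:} Let $[B,B',p-p']$ be the matrix of rank $2k+1$ for the previous layers, where $p,p'$ are their outputs at $z,z'$. Almost surely no pre-activation of the new layer vanishes at $z$ or $z'$. A new neuron with weights $w$, bias $b$, and slopes $\alpha,\alpha'\in\{h,1\}$ at the two points contributes the row
\[
\big(\alpha w^TB,\ \ \alpha'w^TB',\ \ w^T(\alpha p-\alpha'p')+(\alpha-\alpha')b\big).
\]
For fixed $\alpha,\alpha'$, this is a surjective linear function of $(w,b)$. If $\alpha=\alpha'$, this follows from the induction hypothesis. If $\alpha\ne\alpha'$, then $w$ controls the first $2k$ entries and $b$ controls the last. So for each fixed assignment of slopes, the new matrix has a density and almost surely has rank $2k+1$. A union bound over the finitely many assignments finishes the proof.
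\end{proof}

\begin{theorem}\label{thm:leaky}
Let $G$ be a network satisfying the conclusion of Lemma \ref{lem:pieces}, and fix $x_0\in X$. Let $M$ have i.i.d.\ standard Gaussian entries, and let $0\le l\le m-3k$. Each of the equalities
\[
\Lall(l)=\lfloor m/s\rfloor,\qquad L_0(l)=\lfloor(m-k)/s\rfloor
\]
holds with probability at least $1-\exp(-cm)$. Here $c>0$ depends only on $G$, $x_0$ and the value $N$ of the right side.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, only the lower bounds are needed, and we may assume $N\ge2$. By the lemma, $X$ contains nonempty relatively open subsets $P,P'$ of two $k$-dimensional affine subspaces. Their direction spaces $T,T'$ satisfy $T\cap T'=\{0\}$, and $p-p'\notin T+T'$ for all $p\in P$, $p'\in P'$. The two affine subspaces are therefore disjoint, and we may assume that the one containing $P'$ misses $x_0$.

Choose distinct points $p_1,\dots,p_N$, all different from $x_0$, alternately from $P$ and $P'$, with $p_1\in P$. Let $T_j\in\{T,T'\}$ be the direction space at $p_j$. Choose disjoint sets of rows $B_2,\dots,B_N$ with $|B_j|=k$ for $j\ge3$. For $\Lall$, take $|B_2|=2k$. For $L_0$, take $|B_2|=k$ and replace $p_1,T_1$ by $x_0,\{0\}$. The total number $\beta$ of these rows is $Nk$ or $(N-1)k$, respectively. They are available since $Nk\le Ns\le m$. Consider the square affine system
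\begin{equation}\label{eq:chain}
M_{B_j}(x_j-x_{j-1})=0\quad(2\le j\le N),\qquad x_j\in p_j+T_j\quad(1\le j\le N).
\end{equation}

We have $p_2-p_1\notin T_1\oplus T_2$. So some choice of $M_{B_2}$ annihilates $p_2-p_1$ and is injective on $T_1\oplus T_2$. Likewise, for $j\ge3$, some $M_{B_j}$ annihilates $p_j-p_{j-1}$ and is injective on $T_j$. With these choices, \eqref{eq:chain} is block triangular and nonsingular, with solution $x_j=p_j$. For all nearby choices of the $\beta$ rows it still has a solution consisting of distinct points of $X$.

This event has a positive probability depending only on $G$, $x_0$ and $N$. The matrix $M$ contains $\lfloor m/\beta\rfloor\ge m/(2Nk)$ disjoint groups of $\beta$ rows, and these are independent. So with probability at least $1-\exp(-cm)$ the event occurs for one of the groups.

Given such a solution, set $y=Mx_j$ on $B_j$. Each $x_j$ then matches $y$ on the $c_j\le3k\le m-l$ rows of the blocks that involve it, and $\sum_jc_j=2\beta$. Give $x_j$ another $m-l-c_j$ rows of its own, and set $y=Mx_j$ there. The number of rows used is $N(k+s)-\beta$. It equals $Ns\le m$ in the first case and $Ns+k\le m$ in the second. Hence $x_1,\dots,x_N\in\cL_l(y)$. In the second case $x_1=x_0$, so $\|y-Mx_0\|_0\le l$.
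\end{proof}

{\bf Remarks:} For these networks and $m\ge5k$, the largest number of outliers that \eqref{eq:l0} corrects with probability $1$ is therefore exactly $\lfloor(m-k-1)/2\rfloor$ for a fixed signal. For all signals at once it is exactly $\lfloor(m-2k-1)/2\rfloor$. So, unlike in the linear case, \eqref{eq:old} does not hold uniformly in $z_0$.

\subsection{Lipschitz Generators and Vandermonde Measurements}

Guarantees for generative models often use only a Lipschitz bound on $G$, as in \cite{Bora}. For linear codes, Vandermonde matrices can replace fully generic ones \cite{BGM}. Neither relaxation is possible in Theorem \ref{thm:main}. Part (a) below iterates a standard sum-difference example from the arithmetic Kakeya problem; see \cite[Section 4]{Tao}.

\begin{theorem}\label{thm:fail}
Let $k<m<2k$, and let $N\ge2$ be arbitrary.
\begin{enumerate}
\item[(a)] There is a Lipschitz $G:\R^k\to\R^{m+1}$ such that every $M\in\R^{m\times(m+1)}$ maps some $N$ distinct points of $X$ to the same vector.
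\item[(b)] There is a continuous piecewise affine $G:\R^k\to\R^{Nk}$ such that every matrix with rows $(1,\xi_i,\dots,\xi_i^{Nk-1})$, $i\in[m]$, maps some $N$ distinct points of $X$ to the same vector.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $m<2k$, there is an even integer $Q>N$ with $(NQ)^m\le(Q^2/2)^k$. Fix an injection $\iota$ from $\mathcal D=\{0,\dots,NQ-1\}^m$ into $\{0,2,\dots,Q^2-2\}^k$. For sequences $c_1,c_2,\dots\in\mathcal D$, consider the map
\[
\sum_{p\ge1}\iota(c_p)Q^{-2p}\ \longmapsto\ \sum_{p\ge1}c_pQ^{-2p},
\]
and call its image $\mathcal C\subset\R^m$. Suppose two sequences first differ at $p$. In the maximum norm, the inputs then differ by at least $Q^{-2p}$, and the outputs by at most $2NQ\cdot Q^{-2p}$. So the map is well defined and Lipschitz on a subset of $[0,1]^k$.

Take finitely many separated translates of this subset, and apply McShane's extension theorem \cite{McS} to each coordinate. We obtain a Lipschitz $G$ whose range contains $\frac1{Q-j}\Pi(\{1\}\times\mathcal C)$ for all $0\le j<N$ and all signed permutation matrices $\Pi$.

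The kernel of any $M$ contains a vector $\Pi(1,v)$ with $v\in[0,1]^m$. Split the base-$Q^2$ digits of $v$ to write $v=v'+Qv''$, where $v'$ and $v''$ have base-$Q^2$ digits in $\{0,\dots,Q-1\}$. Then $v'+jv''\in\mathcal C$ for $0\le j<N$. The points
\[
\frac{\Pi(1,v'+jv'')}{Q-j}=\frac{\Pi(1,v)}{Q-j}-\Pi(0,v''),\qquad 0\le j<N,
\]
are distinct, lie in $X$, and have the same image under $M$.

(b) Identify $\R^{Nk}$ with the polynomials in $\xi$ of degree less than $Nk$, so that $M$ evaluates at $\xi_1,\dots,\xi_m$. For $j\in[N]$, let
\[
q_j=\xi^k+j,\qquad F=q_1\cdots q_N,\qquad T_j=\{pF/q_j:\deg p<k\}.
\]
Let $G$ map $N$ disjoint cubes affinely onto neighborhoods of $0$ in $T_1,\dots,T_N$, and extend it to a continuous piecewise affine map. Since $m<2k$, we can write $Z=\prod_i(\xi-\xi_i)$ as $p-\xi^kr$ with $\deg p,\deg r<k$. The polynomials
\[
(p+jr)F/q_j=rF+ZF/q_j\in T_j,\qquad j\in[N],
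\]
are distinct and agree at every $\xi_i$. After a common rescaling they lie in $X$.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:conc}

The guarantee of $(m-k-1)/2$ outliers is the first member of the family \eqref{eq:new}, which extends to $m-k-1$ outliers. At a regular point with $k\ge2$, the worst-case number of candidates is determined up to one by $m$, $k$ and $l$ alone. Depth, width, weights and activation function play no further role.

Three questions remain open. We do not know how to compute the list efficiently as $k$ grows. The constants in Corollary \ref{cor:noise} are not explicit, and Theorem \ref{thm:fail}(a) suggests that they must depend on the size of the network. Finally, we have not determined the exact value of $\Lall(l)$ for Gaussian leaky ReLU networks when $m-l<3k$.

\begin{thebibliography}{99}

\bibitem{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

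\bibitem{KKK} S.~Karmalkar, A.~Klivans and P.~Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.

\bibitem{ST} C.~Shangguan and I.~Tamo. Combinatorial list-decoding of Reed--Solomon codes beyond the Johnson radius. \emph{STOC}, 2020.

\bibitem{Roth} R.~M.~Roth. Higher-order MDS codes. arXiv:2111.03210, 2021.

\bibitem{BGM} J.~Brakensiek, S.~Gopi and V.~Makam. Generic Reed--Solomon codes achieve list-decoding capacity. \emph{STOC}, 2023. arXiv:2206.05256.

\bibitem{Wh} W.~Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. \emph{Discrete Comput. Geom.}, 4, 1989.

\bibitem{Bora} A.~Bora, A.~Jalal, E.~Price and A.~G.~Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.

\bibitem{Yi} J.~Yi, A.~D.~Le, T.~Wang, X.~Wu and W.~Xu. Outlier detection using generative models with theoretical performance guarantees. arXiv:1810.11335, 2018.

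\bibitem{Xu} W.~Xu, M.~Wang, J.-F.~Cai and A.~Tang. Sparse error correction from nonlinear measurements with applications in bad data detection for power networks. \emph{IEEE Trans. Signal Process.}, 61, 2013.

\bibitem{Yi2} J.~Yi, J.~Gao, T.~Wang, X.~Wu and W.~Xu. Outlier detection using generative models with theoretical performance guarantees. arXiv:2310.09999, 2023.

\bibitem{Jalal} A.~Jalal, L.~Liu, A.~G.~Dimakis and C.~Caramanis. Robust compressed sensing using generative models. \emph{NeurIPS}, 2020. arXiv:2006.09461.

\bibitem{SYC} T.~Sauer, J.~A.~Yorke and M.~Casdagli. Embedology. \emph{J. Stat. Phys.}, 65, 1991.

\bibitem{Alberti} G.~Alberti, H.~B\"olcskei, C.~De Lellis, G.~Koliander and E.~Riegler. Lossless analog compression. arXiv:1803.06887, 2018.

\bibitem{Stotz} D.~Stotz, E.~Riegler, E.~Agustsson and H.~B\"olcskei. Almost lossless analog signal separation and probabilistic uncertainty relations. \emph{IEEE Trans. Inform. Theory}, 63, 2017.

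\bibitem{Mather} J.~N.~Mather. Generic projections. \emph{Ann. of Math.}, 98, 1973.

\bibitem{BE} R.~Beheshti and D.~Eisenbud. Fibers of generic projections. \emph{Compositio Math.}, 146:435--456, 2010.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{DvdD} J.~Denef and L.~van den Dries. $p$-adic and real subanalytic sets. \emph{Ann. of Math.}, 128, 1988.

\bibitem{Tao} T.~Tao. Sum-difference exponents for boundedly many slopes, and rational complexity. arXiv:2511.15135, 2025.

\bibitem{McS} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.

\end{thebibliography}

\end{document}
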